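\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{natbib}
\usepackage[margin = 1in]{geometry}

\newcommand{\mcl}{\mathcal}
\newcommand{\mbb}{\mathbb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\title{Pairwise Strategic Network Formation with Latent Groups:\\ A Short Proof of the Oracle Property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This study revisits the three-step maximum likelihood (ML) estimator of \cite{hoshino} for strategic network formation with grouped sender and receiver effects.
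We give a short proof that it equals the oracle estimator with probability approaching one, and is therefore asymptotically normal at the parametric rate.
First, the initial estimates are uniformly consistent, because resetting a badly estimated agent to the true value would raise the likelihood.
Second, a deterministic concavity inequality shows that uniform consistency is enough for binary segmentation to recover any fixed number of groups.
No preliminary convergence rate or high-dimensional Hessian is needed.
In particular, we remove an eigenvalue condition of the original theorem that cannot be satisfied as printed.
We take the identification condition to hold uniformly in the sample size, and show that the conclusion can fail otherwise.
\end{abstract}

\section{Introduction}

Network formation models with agent-specific effects have a number of parameters that grows with the network, and this biases the ML estimator of the common parameters (e.g., \citealp{graham}).
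For a model in which each pair of agents plays a binary game, \cite{hoshino} removes the bias by assuming that the effects take finitely many values.
His procedure fits an unrestricted model, groups the fitted effects by binary segmentation (BS), and refits the model on these groups.
The main theorem of that paper, Theorem H3.5, states that the result has the normal limit of the ``oracle'' estimator that knows the groups.\footnote{
The prefix H marks statements in \cite{hoshino}.
The numbering, and all our comments on the hypotheses, refer to the arXiv version.}

Two lines of earlier work bear on this theorem.
The first applies the BS method of \cite{bai} to sorted preliminary estimates (\citealp{ke}; \citealp{wangsu}).
The original proof follows this line.
After proving consistency, it obtains a $\sqrt{\ln n/n}$ rate through three lemmas and the inversion of a $(2n-1)$-dimensional Hessian.
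It then expands the BS criterion, for three groups, according to the position of the break.
The second line upgrades average consistency to consistency for every node in block models.
\cite{bickel} do so for discrete labels.
\cite{liu} treat continuous labels, using covering arguments and quadratic identification conditions at the network and node levels.

In this paper, we prove the oracle property without any rate for the first step.
We borrow the two-level plan of the second line of work and carry it out by a direct comparison of likelihood values.
For the BS step, we start from the known fact that the criterion of a noiseless step function is optimized at a jump (\citealp{venkatraman}, Lemmas 2.2--2.3; see also \citealp{bai}).
We show that, for sorted data, this remains exactly true under errors of small fixed size.
The proof is one comparison of second differences, and it covers every number of groups and all ties.
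The only outside results needed are Hoeffding's inequality and the Lindeberg central limit theorem.
The estimator and the conclusion are those of Theorem H3.5.
Its hypotheses need a correction, which Remark \ref{rem:compare} describes.

\paragraph{Organization of the paper:}
Section \ref{sec:model} sets out the model and the assumptions.
Section \ref{sec:est} states one theorem for each estimation step, and Section \ref{sec:conc} concludes.
Appendix \ref{app:proofs} contains the entire proof.
Appendix \ref{app:supp} examines the hypotheses and is not used in the proof.

\paragraph{Notation:}
We write $\|\cdot\|$ for the maximum norm, $N \equiv n(n-1)$, and ``w.p.a.1'' for ``with probability approaching one''.
Expectations $\E$ are conditional on the covariates.
The standard normal distribution function and density are $\Phi$ and $\phi$.

\section{Model Setup and Identification}\label{sec:model}

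\subsection{Pairwise strategic network formation model}

Each agent $i \le n$ has a pair $\gamma_i = (A_i, B_i)$ of sender and receiver effects, and $\bg \equiv (\gamma_1, \ldots, \gamma_n)$.
The common parameter is $\theta = (\beta^\top, \alpha, \rho)^\top$, with $\beta \in \mbb{R}^{d_z}$ and $\alpha > 0$.
A subscript $0$ indicates a true value.
The directed links satisfy
\begin{align*}
g_{i,j} = \mathbf{1}\{ Z_{i,j}^\top \beta_0 + \alpha_0 g_{j,i} + A_{0,i} + B_{0,j} \ge \epsilon_{i,j} \}, \qquad i \neq j.
\end{align*}

\begin{assumption}\label{as:error}
The pairs $(\epsilon_{i,j}, \epsilon_{j,i})$ are independent across dyads, with distribution function $H(\cdot,\cdot;\rho_0)$.
Every $H(\cdot,\cdot;\rho)$ is a symmetric bivariate distribution function with known margins $F$, strictly increasing in both arguments.
The functions $F$ and $H$ are of class $C^3$.\footnote{
Symmetry is implicit in the original likelihood, which uses one formula for both directions of a dyad.}
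\end{assumption}

\begin{assumption}\label{as:compact}
The covariates are uniformly bounded.
The parameter $\theta_0$ is interior to a compact set $\Theta$, and every $\gamma_{0,i}$ is interior to a compact set $\Gamma \equiv \mbb{A} \times \mbb{B}$.
\end{assumption}

Estimation uses the one-way links $y_{i,j} \equiv g_{i,j}(1 - g_{j,i})$, whose distribution does not depend on equilibrium selection.
With $\pi_{i,j} \equiv Z_{i,j}^\top \beta + A_i + B_j$, the probability of $\{y_{i,j} = 1\}$ is $P_{i,j} \equiv F(\pi_{i,j}) - H(\pi_{i,j}, \pi_{j,i} + \alpha; \rho)$.
The log-likelihood is
\begin{align*}
\mcl{L}_n(\theta, \bg) & \equiv \frac{2}{N} \sum_{i<j} \ell_{i,j}(\theta, \gamma_i, \gamma_j), \\
\ell_{i,j}(\theta, \gamma_i, \gamma_j) & \equiv y_{i,j} \ln P_{i,j} + y_{j,i} \ln P_{j,i} + (1 - y_{i,j} - y_{j,i}) \ln (1 - P_{i,j} - P_{j,i}).
\end{align*}
Let $\iota \equiv (1,-1)$, and write $\bg + c\iota$ for the result of adding $c\iota$ to every $\gamma_i$.
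This location shift leaves $\mcl{L}_n$ unchanged.
It is removed by setting $A_{0,1} = 0$ and working on $\mbb{C}_n \equiv \{\bg \in \Gamma^n : A_1 = 0\}$.

\subsection{Discrete heterogeneity}

\begin{assumption}\label{as:group}
The sender effects take the fixed values $0 = a_{0,1} < \cdots < a_{0,K^A}$, and the receiver effects take the fixed values $b_{0,1} < \cdots < b_{0,K^B}$, where $K^A, K^B \ge 2$ are known.
Each group $\mcl{C}^A_{0,k} \equiv \{i : A_{0,i} = a_{0,k}\}$ and $\mcl{C}^B_{0,k} \equiv \{i : B_{0,i} = b_{0,k}\}$ has a positive limiting share of the agents.
\end{assumption}

Denote the two partitions by $\mcl{C}_0^A$ and $\mcl{C}_0^B$, and fix $\tau > 0$ such that every group has at least $\tau n$ members for large $n$.
As in the original paper, the normalizations place agent 1 in $\mcl{C}^A_{0,1}$.\footnote{
Otherwise the first and third steps use different translates of $\bg_0$.
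Since BS is translation invariant, the proofs still apply, with the assumptions read in the normalization of each step.}

\subsection{Identification}

Let $T \equiv \{c : \bg_0 + c\iota \in \Gamma^n\}$ be the set of admissible shifts, and let $U \equiv \{u - c\iota : u \in \Gamma, \, c \in T\} \supset \Gamma$.
Both sets are compact and, for large $n$, do not depend on $n$.
Define an average distance from the truth and the log-likelihood of a single agent by
\begin{align*}
d_n(\theta, \bg) \equiv \|\theta - \theta_0\| + \min_{c \in T} \frac{1}{n} \sum_{i=1}^n \|\gamma_i - c\iota - \gamma_{0,i}\|,
\qquad
Q_{n,i}(u) \equiv \frac{1}{n} \sum_{j \neq i} \ell_{i,j}(\theta_0, u, \gamma_{0,j}).
\end{align*}
We require the truth to be a well-separated maximizer, both for the network and for each agent.

\begin{assumption}\label{as:id}
For every $\varepsilon > 0$ there is $\eta > 0$ such that, for all large $n$,
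\begin{itemize}
\item[(i)] $\E \mcl{L}_n(\theta_0, \bg_0) - \E \mcl{L}_n(\theta, \bg) \ge \eta$ for all $(\theta, \bg) \in \Theta \times \mbb{C}_n$ with $d_n(\theta, \bg) \ge \varepsilon$;
\item[(ii)] $\E Q_{n,i}(\gamma_{0,i}) - \E Q_{n,i}(u) \ge \eta$ for all $i \le n$ and $u \in U$ with $\|u - \gamma_{0,i}\| \ge \varepsilon$.
\end{itemize}
\end{assumption}

\begin{remark}[Comparison with the original hypotheses]\label{rem:compare}\upshape
Assumptions \ref{as:error}--\ref{as:group} restate H2.1--H2.3 and H3.4.
We drop H3.2 (uniqueness of the profiled effects) and H3.3 (eigenvalue bounds on Hessians).
In fact, no model satisfies H3.3(i), so Theorem H3.5 as printed is true only vacuously (Appendix \ref{app:hess}).
Our proof makes no use of this.

The remaining hypothesis, H3.1, asks that the truth uniquely maximize $\E\mcl{L}_n$ for each large $n$.
Assumption \ref{as:id} is a version of it that is uniform in $n$, and it does not follow from the literal wording.
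We adopt it for three reasons.
\begin{enumerate}
\item The original proof also needs uniform margins.
The proof of Theorem H3.1 draws a network-level margin $\eta(c)$ and an agent-level margin $\varepsilon_n(c)$ from H3.1, and treats both as dominating $o_P(1)$ errors.
Part (i) is the first margin, corrected for the location shift.
Part (ii) is the second, stated for the pair $(A_i,B_i)$ and rescaled because $\varepsilon_n(c) = O(1/n)$.
\item With the literal H3.1 in place of Assumption \ref{as:id}, both group recovery and asymptotic normality can fail (Appendix \ref{app:counter}).
\item When the covariates are sampled independently across dyads, given finitely many agent types, uniformity is automatic.
Uniqueness of the maximizer up to location then implies Assumption \ref{as:id}.
Appendix \ref{app:sampled} proves this and verifies all our hypotheses in a probit model.
\end{enumerate}
\end{remark}

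\section{Three-Step ML Estimation}\label{sec:est}

\subsection{First-step ML estimator}

Let $(\hat\theta_n, \hat\bg_n)$ be any maximizer of $\mcl{L}_n$ over $\Theta \times \mbb{C}_n$.

\begin{theorem}\label{thm:first}
Under Assumptions \ref{as:error}--\ref{as:id}, $\hat\theta_n \overset{p}{\to} \theta_0$ and $\|\hat\bg_n - \bg_0\| \overset{p}{\to} 0$.
\end{theorem}

\subsection{Binary segmentation algorithm}

Sort the estimated sender effects and regard them as one segment.
In each of $K^A - 1$ rounds, choose a segment with the largest variance (mean squared deviation from its mean).
Cut it into two consecutive nonempty pieces so as to minimize the total within-piece sum of squares.
The final segments, in increasing order, form $\hat{\mcl{C}}_n^A$.
The receiver effects give $\hat{\mcl{C}}_n^B$ in the same way.

\begin{theorem}\label{thm:group}
Under Assumptions \ref{as:error}--\ref{as:id}, $(\hat{\mcl{C}}_n^A, \hat{\mcl{C}}_n^B) = (\mcl{C}_0^A, \mcl{C}_0^B)$ w.p.a.1.
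\end{theorem}

\subsection{Post-grouping ML estimator}

Let $\delta \equiv (\theta^\top, a_2, \ldots, a_{K^A}, b_1, \ldots, b_{K^B})^\top$ range over $\Theta \times \mbb{A}^{K^A-1} \times \mbb{B}^{K^B}$, with $a_1 = 0$.
Write $\mcl{L}_n(\delta)$ for the log-likelihood when $A_i = a_k$ on $\mcl{C}^A_{0,k}$ and $B_i = b_k$ on $\mcl{C}^B_{0,k}$, and let $\hat\delta_n^{\mathrm{oracle}}$ maximize it.
The three-step estimator $\hat\delta_n$ is defined in the same way from the estimated groups, with the same rule for breaking ties.
The main theorem is the following.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:error}--\ref{as:id} hold, and let $-\E[\partial^2_{\delta\delta^\top} \mcl{L}_n(\delta_0)]$ converge to a positive definite matrix $\mcl{I}_{\delta\delta}$.
Then $\hat\delta_n = \hat\delta_n^{\mathrm{oracle}}$ w.p.a.1, and both $\sqrt{N/2}\,(\hat\delta_n - \delta_0)$ and $\sqrt{N/2}\,(\hat\delta_n^{\mathrm{oracle}} - \delta_0)$ converge in distribution to $\mcl{N}(0, \mcl{I}_{\delta\delta}^{-1})$.
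\end{theorem}

\section{Conclusion}\label{sec:conc}

The oracle property of the three-step estimator needs nothing from the first step beyond uniform consistency, and that follows from comparing likelihood values.
We have not reproved the rates in Theorem H3.2, which the main theorem no longer requires.
Like the original analysis, ours is confined to dense networks and a fixed number of groups.
Lemma \ref{lem:bs} below is nonasymptotic, however, and may be of use when that number grows.

\appendix
\bigskip
\begin{center}
\LARGE Appendix
\end{center}

\section{Proofs of Theorems}\label{app:proofs}

Strict monotonicity of $H$ gives $P_{i,j} > 0$ and, since $\alpha > 0$, $1 - P_{i,j} - P_{j,i} \ge H(\pi_{i,j}, \pi_{j,i}; \rho) > 0$.
By compactness, these probabilities are bounded away from zero on $\Theta \times U^2$, uniformly in $i$ and $j$.
Hence there is a constant $M$ such that every $\ell_{i,j}$ is bounded by $M$ and is $M$-Lipschitz on $\Theta \times U^2$.
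Its first three derivatives are uniformly bounded near the truth.

\begin{lemma}\label{lem:ulln}
Under Assumptions \ref{as:error}--\ref{as:group},
\begin{align*}
R_n \equiv \sup_{\Theta \times \mbb{C}_n} |\mcl{L}_n - \E\mcl{L}_n| + \max_{i \le n} \sup_{U} |Q_{n,i} - \E Q_{n,i}| = o_P(1).
\end{align*}
\end{lemma}

\begin{proof}
By the inequality of \cite{hoeffding}, an average of $m$ independent variables in $[-M,M]$ deviates from its mean by more than $t$ with probability at most $2e^{-mt^2/(2M^2)}$.
Fix $t \in (0,1)$.
For some constant $C$, the sets $\Theta \times \mbb{C}_n$ and $U$ have $t$-nets in the maximum norm with at most $(C/t)^{2n + d_z + 2}$ and $(C/t)^2$ points.
The probability that any deviation on these nets exceeds $t$ is at most
\begin{align}\label{eq:union}
2 (C/t)^{2n + d_z + 2} e^{-Nt^2/(4M^2)} + 2n (C/t)^2 e^{-nt^2/(2M^2)} \to 0.
\end{align}
Outside that event $R_n \le 2(2M+1)t$, because $\mcl{L}_n$, $Q_{n,i}$ and their means are $M$-Lipschitz.
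\end{proof}

If a random point $(\tilde\theta, \tilde\bg) \in \Theta \times \mbb{C}_n$ has likelihood at least that of the truth, the gap in Assumption \ref{as:id}(i) at that point is at most $2R_n$.
Therefore
\begin{align}\label{eq:average}
\mcl{L}_n(\tilde\theta, \tilde\bg) \ge \mcl{L}_n(\theta_0, \bg_0) \quad \Longrightarrow \quad d_n(\tilde\theta, \tilde\bg) = o_P(1).
\end{align}

\noindent\textbf{Proof of Theorem \ref{thm:first}}

By \eqref{eq:average}, $\hat d \equiv d_n(\hat\theta_n, \hat\bg_n) = o_P(1)$, so $\hat\theta_n$ is consistent.
Let $\hat c$ attain the minimum in $\hat d$, and put $\mathbf{v} \equiv \hat\bg_n - \hat c\iota \in U^n$.
Then $(\hat\theta_n, \mathbf{v})$ has the same likelihood as $(\hat\theta_n, \hat\bg_n)$.
Fix $\varepsilon > 0$ so small that every point within $2\varepsilon$ of some $\gamma_{0,i}$ lies in $\Gamma$.
Take $\eta$ from Assumption \ref{as:id}, and work on the event $M\hat d + R_n < \eta/2$, which holds w.p.a.1.

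Let $\mathbf{w}$ be any vector with $w_j \in \{v_j, \gamma_{0,j}\}$ for every $j$.
The Lipschitz bound gives
\begin{align}\label{eq:agent}
\Bigl| \frac{1}{n} \sum_{j \neq i} \ell_{i,j}(\hat\theta_n, u, w_j) - \E Q_{n,i}(u) \Bigr| \le M\hat d + R_n < \frac{\eta}{2}
\qquad \text{for all } i \le n, \; u \in U.
\end{align}
The sum in \eqref{eq:agent} collects all terms of the likelihood that involve agent $i$.
By Assumption \ref{as:id}(ii), if $\|w_i - \gamma_{0,i}\| \ge \varepsilon$, then resetting $w_i$ to $\gamma_{0,i}$ strictly increases $\mcl{L}_n(\hat\theta_n, \mathbf{w})$.

Start from $\mathbf{w} = \mathbf{v}$ and reset such agents one at a time.
The resulting vector is within $\varepsilon$ of $\bg_0$.
A location shift of size less than $\varepsilon$ restores $A_1 = 0$, and puts the vector in $\mbb{C}_n$ without changing its likelihood.
If any agent had been reset, this would contradict the maximality of $(\hat\theta_n, \hat\bg_n)$.
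Hence $\|\mathbf{v} - \bg_0\| < \varepsilon$.
The sender coordinate of $v_1 - \gamma_{0,1}$ is $-\hat c$, so $|\hat c| < \varepsilon$ and $\|\hat\bg_n - \bg_0\| < 2\varepsilon$.
\qed

\begin{lemma}\label{lem:bs}
Let $x_1 \le \cdots \le x_n$ consist of $K$ consecutive blocks, each with at least $\tau n$ terms.
Suppose that terms in the same block differ by at most $\omega$, and terms in different blocks by at least $\Delta$.
If $\omega < \tau^2 \Delta$, then $K-1$ rounds of BS return the blocks, however ties are broken.
\end{lemma}

\begin{proof}
Consider a segment made of two or more whole blocks.
Relabel it $x_1, \ldots, x_r$, let $\bar x$ and $V$ be its mean and variance, and set
\begin{align*}
S(m) \equiv \sum_{l \le m} (\bar x - x_l), \qquad h(m) \equiv \sqrt{m(r-m)}, \qquad \lambda \equiv \max_{1 \le m < r} \frac{S(m)}{h(m)}.
\end{align*}
For a cut after $m$, let $D(m) \ge 0$ be the right mean minus the left mean.
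Then $S(m)/h(m) = h(m)D(m)/r$, and the within-piece sum of squares is $r[V - S(m)^2/h(m)^2]$.
Thus the optimal cuts are those attaining $\lambda$, and $V \ge \lambda^2$.
At a boundary between blocks, $h \ge \tau r$ and $D \ge \Delta$, so $\lambda \ge \tau\Delta$.

Suppose that an optimal cut $m$ falls inside a block $\{s+1, \ldots, t\}$, so that $s < m < t$.
Write
\begin{align*}
\nabla f \equiv \frac{f(m) - f(s)}{m - s} - \frac{f(t) - f(m)}{t - m}.
\end{align*}
We have $S \le \lambda h$ on $\{0, \ldots, r\}$ with equality at $m$, so $\nabla S \ge \lambda \nabla h$.
Now $\nabla S$ is the difference of two averages from the same block, so $\nabla S \le \omega$.
Also $h'' = -r^2/(4h^3) \le -2/r$, so $h(z) + z^2/r$ is concave on $[0,r]$, which gives $\nabla h \ge (t-s)/r \ge \tau$.
Hence $\omega \ge \tau^2\Delta$, a contradiction.
Every optimal cut is therefore a block boundary.

Finally, such a segment has variance $V \ge \tau^2\Delta^2 > \omega^2$, while a single block has variance at most $\omega^2$.
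By induction, each round selects a segment with several blocks and cuts it at one of the $K-1$ boundaries.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:group}}

Let $2\Delta$ be the smallest gap among the $a_{0,k}$ and among the $b_{0,k}$, and put $\omega \equiv 2\|\hat\bg_n - \bg_0\|$.
By Theorem \ref{thm:first}, $\omega < \tau^2\Delta$ w.p.a.1.
On this event the true groups form consecutive blocks of the sorted estimates, in the correct order, with diameters at most $\omega$ and gaps at least $2\Delta - \omega \ge \Delta$.
Lemma \ref{lem:bs} applies to both lists.
\qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:main}}

Theorem \ref{thm:group} gives $\hat\delta_n = \hat\delta_n^{\mathrm{oracle}}$ w.p.a.1, so it remains to study $\tilde\delta \equiv \hat\delta_n^{\mathrm{oracle}}$.
It defines a point of $\Theta \times \mbb{C}_n$ to which \eqref{eq:average} applies.
As every group has share at least $\tau$, there is a random $c$ such that $\tilde\theta - \theta_0$, all $\tilde a_k - a_{0,k} - c$ and all $\tilde b_k - b_{0,k} + c$ are $o_P(1)$.
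Since $\tilde a_1 = a_{0,1} = 0$, we get $c = o_P(1)$ and $\tilde\delta \overset{p}{\to} \delta_0$.

The point $\delta_0$ is interior, so w.p.a.1 the first-order condition yields
\begin{align*}
J_n \sqrt{N/2}\,(\tilde\delta - \delta_0) = \sqrt{N/2}\; \partial_\delta \mcl{L}_n(\delta_0),
\qquad
J_n \equiv -\int_0^1 \partial^2_{\delta\delta^\top} \mcl{L}_n\bigl(\delta_0 + t(\tilde\delta - \delta_0)\bigr)\, dt.
\end{align*}
The Hessian at $\delta_0$ is an average of $N/2$ independent bounded terms, and the third derivatives are bounded.
Hence $J_n \overset{p}{\to} \mcl{I}_{\delta\delta}$.
The scaled score is a normalized sum of $N/2$ independent, bounded, centered vectors.
By the information equality, its variance is $-\E[\partial^2_{\delta\delta^\top}\mcl{L}_n(\delta_0)] \to \mcl{I}_{\delta\delta}$.
It converges to $\mcl{N}(0, \mcl{I}_{\delta\delta})$ by the Lindeberg theorem, and multiplying by $J_n^{-1}$ finishes the proof.
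\qed

\section{Supplementary Materials}\label{app:supp}

This appendix proves the claims in Remark \ref{rem:compare}.

\subsection{The original eigenvalue condition}\label{app:hess}

Let $\mcl{H}_n$ be the Hessian of $\mcl{L}_n$ in $(A_2, \ldots, A_n, B_1, \ldots, B_n)$ at the truth.
Assumption H3.3(i) requires the smallest eigenvalue of $-n\mcl{H}_n$ to exceed a positive constant w.p.a.1.
Let $v$ have entries $1$ for $A_2, \ldots, A_n$ and $-1$ for $B_1, \ldots, B_n$.
Moving along $v$ changes only the indices $\pi_{1,j}$, and hence only $n-1$ of the $N/2$ terms of $\mcl{L}_n$.
Therefore $n\,v^\top \mcl{H}_n v = O(1)$, while $v^\top v = 2n-1$.
The smallest eigenvalue is thus at most $O(1/n)$, whatever the data.
Likewise, a small fixed step along $v$ lowers $\E\mcl{L}_n$ by only $O(1/n)$, which is why $d_n$ must allow for a shift.

\subsection{Sampled covariates}\label{app:sampled}

Suppose that the agents fall into finitely many types $s$ with limiting shares $p_s > 0$, and that $\gamma_{0,i} = \gamma_0^s$ for agents of type $s$.
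Let the pairs $(Z_{i,j}, Z_{j,i})$ be independent across dyads, with laws that depend only on the types of $i$ and $j$.
Write $\bar\E$ for the expectation that also averages over the covariates.

\begin{proposition}\label{prop:sampled}
Let Assumptions \ref{as:error}--\ref{as:group} hold.
Suppose that, for large $n$, every maximizer of $\bar\E\mcl{L}_n$ on $\Theta \times \Gamma^n$ has the form $(\theta_0, \bg_0 + c\iota)$.
Then Assumption \ref{as:id} holds for almost every realization of the covariates.
\end{proposition}

The truth always maximizes $\E\mcl{L}_n$, so any maximizer of $\bar\E\mcl{L}_n$ almost surely maximizes $\E\mcl{L}_n$.
It is thus enough to have uniqueness up to location conditionally on the covariates.

\begin{proof}
The proof of Lemma \ref{lem:ulln} applies to the terms $\E\ell_{i,j}$, viewed as functions of the covariates, and the bound \eqref{eq:union} is summable in $n$.
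By the Borel--Cantelli lemma, it suffices to verify Assumption \ref{as:id} with $\bar\E$ in place of $\E$.
For $i$ and $j$ of types $s$ and $t$, let $k_{s,t}(\theta, u, v) \equiv \bar\E[\ell_{i,j}(\theta_0, \gamma_0^s, \gamma_0^t) - \ell_{i,j}(\theta, u, v)]$.
This function is continuous and nonnegative.

If (i) fails, there is a sequence of points with $d_n \ge \varepsilon$ whose gaps tend to zero.
Along a subsequence, the common parameters converge to some $\theta$, and the empirical law of the effects of type $s$ converges weakly to some $\mu_s$.
Then $\sum_{s,t} p_s p_t \iint k_{s,t}(\theta, u, v)\, d\mu_s(u)\, d\mu_t(v) = 0$, so each $k_{s,t}(\theta,\cdot,\cdot)$ vanishes on the product of the supports.
Giving each agent any point in the support for its type therefore produces a maximizer of $\bar\E\mcl{L}_n$.
It follows that $\theta = \theta_0$ and that each $\mu_s$ is the point mass at $\gamma_0^s + c\iota$, for a common $c \in T$.
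But then $d_n \to 0$, a contradiction.

If (ii) fails, compactness gives a type $s$ and a point $u \in U \setminus \{\gamma_0^s\}$ with $k_{s,t}(\theta_0, u, \gamma_0^t) = 0$ for all $t$.
Choose $c \in T$ with $u + c\iota \in \Gamma$.
In $\bg_0 + c\iota$, give one agent of type $s$ the value $u + c\iota$.
This produces a maximizer that is not of the stated form.
\end{proof}

\begin{example}[Probit]\label{ex:probit}\upshape
In the setting above, let the errors be standard bivariate normal with correlation $\rho$ in a compact subset of $(-1,1)$.
Let the $Z_{i,j}$ be i.i.d.\ uniform on $[-1,1]$, and let $\beta_0 > 0$.
Put $\xi \equiv A_i + B_j$ and $\xi' \equiv A_j + B_i$.
At $(Z_{i,j}, Z_{j,i}) = (z,z')$,
\begin{align*}
P_{i,j} = \Pr(\epsilon_{i,j} \le \beta z + \xi, \; \epsilon_{j,i} > \beta z' + \xi' + \alpha).
\end{align*}
This is analytic in $(z,z')$.
If $(P_{i,j}, P_{j,i})$ agrees with its true value on $[-1,1]^2$, it therefore does so on $\mbb{R}^2$, and we may argue at infinity as in \cite{tamer}.
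Monotonicity in $z$ forces $\beta > 0$.
Letting $z' \to -\infty$ identifies $(\beta, \xi)$, and $P_{j,i}$ identifies $\xi'$ in the same way.
Letting $z \to \infty$ then identifies $\alpha$, and strict monotonicity in $\rho$ identifies $\rho$.
For $n \ge 3$, the sums $A_i + B_j$ determine $\bg$ up to location.
Proposition \ref{prop:sampled} now gives Assumption \ref{as:id}.

Next suppose that the derivative of $(P_{i,j}, P_{j,i})$ at the truth, in a direction $(\dot\theta, \dot\xi, \dot\xi')$, vanishes on $[-1,1]^2$ and hence on $\mbb{R}^2$.
Letting $z' \to -\infty$ gives $\dot\beta z + \dot\xi = 0$ for all $z$.
Thus $\dot\beta = \dot\xi = 0$, and symmetrically $\dot\xi' = 0$.
Letting $z \to \infty$ gives $\dot\alpha = 0$, and then $\dot\rho = 0$.
The limit $\mcl{I}_{\delta\delta}$ exists almost surely by the law of large numbers.
By what we have just shown, a null vector has $\dot\theta = 0$ and $\dot a_k + \dot b_l = 0$ for all $k$ and $l$.
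Since $\dot a_1 = 0$, it is zero.
All hypotheses of Theorem \ref{thm:main} are therefore met.
\end{example}

\subsection{Uniqueness for each $n$ is not sufficient}\label{app:counter}

Keep the normal errors and take $\theta_0 = (1,1,0)^\top$.
Let $G_{z,z'}(\theta, \xi, \xi') \equiv (P_{i,j}, P_{j,i})$.
By the derivative calculation in Example \ref{ex:probit}, there is a finite set $\mcl{Z} \subset [-1,1]^2$, closed under exchange of coordinates, such that $(G_{z,z'})_{(z,z') \in \mcl{Z}}$ has an injective derivative at $(\theta_0,0,0)$.
So does $(\theta, \xi, \xi') \mapsto (\theta, G_{0,0})$, whose Jacobian determinant there is $\phi(0)^2\Phi(-1)^2 - \phi(1)^2/4 \neq 0$.
Take $\Theta$ and $\Gamma$ to be boxes around $\theta_0$ and $(0,0)$, small enough that both maps and their derivatives are injective throughout.

Give odd agents the effects $(0,0)$ and even agents $(a,a)$, for a small $a > 0$.
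Set the covariates to zero on the dyads containing agent 1.
Draw all other covariate pairs independently and uniformly from $\mcl{Z}$.
The following statements hold for almost every draw.

Assumption H3.1 is satisfied.
Indeed, a maximizer of $\E\mcl{L}_n$ reproduces every true $P_{i,j}$.
The dyads containing agent 1 then force all even agents to have the same effects.
For large $n$, all of $\mcl{Z}$ occurs among the dyads of even agents, which identifies $\theta$ and their sums $A_i + B_j$.
The dyads containing agent 1, together with $A_1 = 0$, now identify $\bg$.
This argument uses no other dyads, so we may alter their covariates.
Note that if $\pi_{i,j} = \pi_{j,i} = x - 1/2$, then
\begin{align*}
P_{i,j} = P_{j,i} = q(x) \equiv \Phi(x - 1/2)\,\Phi(-x - 1/2),
\end{align*}
and $q$ is even and strictly log-concave.
We consider two separate alterations.

\begin{itemize}
\item[(a)] Add a second covariate with coefficient $\beta_2 \in [-2,2]$, equal to zero except as follows.
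Set $Z_{i,j} = (-1/2, 1)^\top$ when $i \equiv j \equiv 3 \pmod 4$, and set $Z_{5,9} = (0,1)^\top$ and $Z_{9,5} = (0,0)^\top$.
The former dyads have probabilities $q(\beta_2)$, while $P_{5,9} = \Phi(\beta_2)\Phi(-1)$ identifies $\beta_2$.
Compare the true values $\beta_{0,2} = 1$ and $\beta_{0,2} = -1$.

\item[(b)] Set $Z_{3,j} = Z_{j,3} = -(1+a)/2 - A_{0,j}$ for $j \notin \{1,3\}$.
Compare the true values $\gamma_{0,3} = (0,0)$ and $\gamma_{0,3} = (a,a)$.
Under both, these dyads have probabilities $q(-a/2) = q(a/2)$.
\end{itemize}

In each case, both models satisfy Assumptions \ref{as:error}--\ref{as:group} and H3.1.
They also have a positive definite $\mcl{I}_{\delta\delta}$, by the choice of $\mcl{Z}$ and, in (a), because $q'(\pm 1) \neq 0$.
Yet the two laws of $\{y_{i,j}\}$ differ on a single dyad, so their likelihood ratio is bounded above and away from zero.
An event that holds w.p.a.1 under one law thus holds w.p.a.1 under the other.

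In (a), no estimator based on $\{y_{i,j}\}$ is consistent under both models, so the conclusion of Theorem \ref{thm:main} fails for at least one.
In (b), no such procedure recovers the groups under both.
Moreover, Assumption \ref{as:id}(i) holds in (b), since that design differs on only $O(n)$ dyads from one covered by Proposition \ref{prop:sampled}.
Part (ii) therefore cannot be omitted from Theorem \ref{thm:group}.

\end{document}
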